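# Discrete Wasserstein Barycenters on Fixed Sites: Curves, Densities and Fractals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $N$ probability measures on a fixed finite set of sites $A\subset\mathbb R^d$ have a Wasserstein barycenter with $O(N)$ atoms. We ask how large their other barycenters can be, and what dimension a barycenter can have when the $N$ measures are replaced by a random measure on $A$.

The largest dimension of a rectifiable barycenter is an integer $\kappa(A)$ defined by linear algebra. All barycenters are unique and sparse exactly when $\kappa(A)=1$, and some barycenter has a density exactly when $\kappa(A)=d$. Between these extremes, fractal barycenters can be far larger than rectifiable ones. For every $d\ge3$ and $\varepsilon>0$ we construct sites with $\kappa(A)=2$ which admit a barycenter of Hausdorff dimension greater than $d-\varepsilon$. For these sites the largest barycenter of $N$ measures has between $cN^{d-\varepsilon}$ and $CN^{d-\delta}$ atoms, where $\delta>0$.

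## 1 Introduction

Data sets often consist of many probability measures on the same finite set $A\subset\mathbb R^d$, such as images on one pixel grid or monthly demands in one list of cities. Let $\mathcal P(A)$ be the simplex of such measures, and call a Borel probability measure $\Lambda$ on $\mathcal P(A)$ a *population*. A Wasserstein barycenter of $\Lambda$ is a solution $\bar P$ of

$$\min_{Q\in\mathcal P^2(\mathbb R^d)}\int W_2(Q,P)^2\,d\Lambda(P).\tag{1}$$

We call any such $\bar P$ a *barycenter over $A$*. Finite populations give the barycenters of Agueh and Carlier [1]. Le Gouic and Loubes [8, Theorems 2 and 3] proved that (1) always has a solution. They also proved that if $\Lambda_N\to\Lambda$, then any sequence of barycenters of the $\Lambda_N$ is precompact and its limits are barycenters of $\Lambda$.

Our starting point is the paper of Anderes, Borgwardt and Miller [3]. They show that measures $P_1,\dots,P_N$ with $S_i=|\operatorname{supp}(P_i)|$ have *some* barycenter with

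$$|\operatorname{supp}(\bar P)|\le\sum_{i=1}^N S_i-N+1.\tag{2}$$

They deduce that, for measures on a fixed grid, this barycenter occupies a fraction $O(N^{1-d})$ of the $N$-fold refined grid. A curve would occupy the same fraction. This suggests a question: *if the sites stay fixed and $N$ grows, are barycenters one-dimensional, and if not, what determines their dimension?*

The existing theory does not decide this. The absolute continuity theorems of [1, 6, 9] require absolutely continuous inputs. Pass [11] bounds the dimension of multi-marginal optimal plans in terms of the cost, but for the barycenter cost his bound is $d$. Altschuler and Boix-Adserà [2] use power diagrams to confine the atoms to polynomially many candidates, with an exponent that depends only on $d$. Fractal optimal plans are known for repulsive costs [5], whereas the cost in (1) is attractive.

We determine the largest dimension of a rectifiable barycenter over any $A$. We characterize the sites that allow a density and those that force sparsity. We then show that, from dimension three on, the largest Hausdorff dimension need not be an integer. Section 2 states the results and Section 3 proves them. Section 4 applies them to simplices and to the California cities of [3].

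## 2 Results

Throughout, $A\subset\mathbb R^d$ is finite and $|A|\ge2$. Let $\beta_A(N)$ be the largest number of atoms of a barycenter of $N$ equally weighted, not necessarily distinct, measures in $\mathcal P(A)$. Consider the polyhedral cone

$$\mathcal C(A)=\Big\{\sum_{a,a'\in A}c_{aa'}(a-a')(a-a')^T\ \Big|\ c_{aa'}\ge0\Big\}.$$

Define $\kappa(A)$ as the largest multiplicity of the top eigenvalue of a nonzero matrix in $\mathcal C(A)$. A *$k$-disc* is a closed ball of positive radius in a $k$-dimensional affine subspace.

**Theorem 1.** *Let $\kappa=\kappa(A)$.*

*i) There is a $\kappa$-disc on which every probability measure is a barycenter over $A$.*

*ii) If $k>\kappa$, the support of any barycenter over $A$ meets each $k$-dimensional $C^1$ submanifold in a set of zero $k$-dimensional Hausdorff measure.*

*iii) If $\kappa<d$, there are $C,\delta>0$ such that the support of any barycenter over $A$ is covered by $Cr^{-(d-\delta)}$ balls of radius $r$, for all $0<r\le1$. Moreover $\beta_A(N)\le CN^{d-\delta}$.*

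We have $\kappa(A)=d$ exactly when $\mathcal C(A)$ contains the identity $I$. This says that the differences of the sites can be rescaled to form a eutactic star [4] or, equivalently, that they form a scalable frame [7].

**Corollary 1.** *Some barycenter over $A$ is absolutely continuous if and only if $I\in\mathcal C(A)$. For $A\subset\mathbb Z^d$, this holds if and only if $\beta_A(N)\ge cN^d$ for some $c>0$ and all $N$.*

At the other extreme are the sites for which (2) holds for every barycenter.

**Theorem 2.** *The following are equivalent.*

*i) $\kappa(A)=1$.*

*ii) The sites can be ordered so that $\langle a_j-a_i,a_l-a_k\rangle>0$ whenever $i<j$ and $k<l$.*

*iii) Every finite population on $A$ has a unique barycenter.*

*iv) Every barycenter of every finite population $\sum_i\lambda_i\delta_{P_i}$ on $A$ satisfies (2).*

*In this case every barycenter over $A$ is supported on a Lipschitz curve.*

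In the plane this gives a dichotomy: either all barycenters over $A$ lie on curves, or some barycenter has a density. One might therefore expect $\kappa(A)$ to bound the dimension in general. Our main construction shows that this fails as badly as Theorems 1 and 2 permit.

**Theorem 3.** *Let $d\ge3$ and $0<\varepsilon<1$. There are a set $A\subset\mathbb R^d$ of $(2d-1)^2+1$ sites with $\kappa(A)=2$ and a number $s>d-\varepsilon$ such that*

*i) a self-similar measure of Hausdorff dimension $s$ is a barycenter over $A$;*

*ii) $cN^s\le\beta_A(N)\le CN^{d-\delta}$ for some $c,C,\delta>0$ and all $N$.*

For these sites, the supremum of the dimensions of barycenters lies strictly between $d-1$ and $d$, although no barycenter contains a three-dimensional rectifiable piece. In particular, $\delta$ in Theorem 1 cannot be bounded below in terms of $d$ and $|A|$. We do not determine the exact supremum when $1<\kappa(A)<d$.

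The barycenters constructed so far need not be unique. On rectangular grids they can be made unique.

**Theorem 4.** *Suppose $A$ contains the $2^d$ vertices of a rectangular box. Then every probability measure $\mu$ with compact support in the interior of the box is the unique barycenter of a population on $A$.*

If $P_1,P_2,\dots$ are drawn independently from this population, then by [8] all barycenters of $P_1,\dots,P_N$ converge almost surely to $\mu$. So even the sparse barycenters of [3], computed from $2\times2$ images, can converge to any such measure in the square.

## 3 Proofs

We first describe barycenters as contact sets of convex functions with a paraboloid. This gives the upper bounds. The examples are then built from convex functions of one variable.

### 3.1 Potentials and Contact Sets

For $g\in(\mathbb R\cup\{\infty\})^A$, not identically infinite, put

$$\psi_g(x)=\max_{a\in A}\big(\langle a,x\rangle-g_a\big).$$

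Call $a$ *active* at $x$ if it attains this maximum. Integrating the inequality $\langle a,x\rangle\le\psi_g(x)+g_a$ gives

$$\tfrac12W_2(Q,P)^2\ \ge\ D(Q,P,g):=\int\big(\tfrac12|x|^2-\psi_g\big)\,dQ+\int\big(\tfrac12|a|^2-g_a\big)\,dP.\tag{3}$$

Equality holds if some coupling uses only active pairs $(x,a)$. Conversely, if equality holds, every optimal coupling uses only active pairs.

The next two lemmas adapt the duality of [1] to populations on $A$.

**Lemma 1.** *For every population $\Lambda$ there is a bounded measurable map $P\mapsto g(P)$ such that*

$$u(x):=\tfrac12|x|^2-\int\psi_{g(P)}(x)\,d\Lambda(P)\ge0\qquad\text{on }\mathbb R^d,$$

*and every barycenter $\bar P$ is supported in the contact set $Z=\{u=0\}$. For almost every $P$, the optimal couplings of $\bar P$ and $P$ use only active pairs.*

*Proof.* Let $\Omega$ be the closed ball about $0$ of radius $R=\max_{a\in A}|a|$. Barycenters are supported in $\Omega$, because projection onto $\Omega$ moves each outside point strictly closer to all sites.

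For $Q\in\mathcal P(\Omega)$, Kantorovich duality provides a $g$ with equality in (3). Normalize it by $\psi_g(0)=0$ and replace $g_a$ by $\max_{x\in\Omega}(\langle a,x\rangle-\psi_g(x))$. This does not increase $g$ and does not change $\psi_g$ on $\Omega$. Hence we may take $g\in[0,2R^2]^A$.

The measurable maps $g(\cdot)$ into this cube form a weakly compact convex subset of $L^2(\Lambda;\mathbb R^A)$. The functional $L(Q,g)=\int D(Q,P,g(P))\,d\Lambda$ is affine and continuous in $Q\in\mathcal P(\Omega)$. It is concave and norm continuous, hence weakly upper semicontinuous, in $g$. By the minimax theorem [13], there is a $g(\cdot)$ for which $\min_Q L(Q,g)$ is half the value of (1).

By (3), any barycenter minimizes $L(\cdot,g)$ and gives equality in (3) for almost every $P$. It is therefore supported on the minimizers of $u$ in $\Omega$. These are global minimizers: each $\psi_g$ is $R$-Lipschitz, so $u$ increases strictly along rays outside $\Omega$. Adding a constant to $g$ makes the minimum zero. ∎

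**Lemma 2.** *Let $g$ be random, with uniformly bounded finite entries. Let $\mu$ be compactly supported on the global minimizers of $u=\frac12|x|^2-E\psi_g$. Let $P_g$ be the image of $\mu$ under the map sending $x$ to its first active site, in a fixed order of $A$.*

*Then $\mu$ is a barycenter of the law of $P_g$. Every other barycenter is supported on the minimizers of $u$, and almost surely its optimal couplings with $P_g$ use only active pairs.*

*Proof.* We have $E\,D(Q,P_g,g)=\int u\,dQ+\text{const}$. The measure $\mu$ minimizes this expression and gives equality in (3). It is therefore a barycenter, and any other barycenter must have both of these properties. ∎

We record three properties of the function $u$ in Lemma 1.

*Growth.* For $x\in Z$, choose active sites $a_P(x)$ measurably in $P$. The average of the corresponding affine functions lies below $\frac12|\cdot|^2$ and touches it at $x$. It is therefore the tangent $\langle x,\cdot\rangle-\frac12|x|^2$. Hence

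$$x=\int a_P(x)\,d\Lambda\quad(x\in Z),\qquad\qquad 0\le u\le\tfrac12\operatorname{dist}(\cdot,Z)^2.\tag{4}$$

*Exchange.* For $x,y\in Z$ and measurable $U\subseteq\mathcal P(A)$, put $p=\int_U(a_P(x)-a_P(y))\,d\Lambda$. Exchanging the two choices on $U$ gives affine minorants of $\frac12|\cdot|^2$ with slopes $y+p$ and $x-p$. Their constant terms still sum to $-\frac12(|x|^2+|y|^2)$. Thus $|y+p|^2+|x-p|^2\le|x|^2+|y|^2$, that is,

$$\langle p,\,x-y-p\rangle\ge0.\tag{5}$$

This is a population form of the monotonicity in [11, Lemma 2.2].

*Curvature.* The function $\psi_g$ is the uniform limit, as $t\to\infty$, of $t^{-1}\log\sum_a e^{t(\langle a,x\rangle-g_a)}$. The Hessian of the latter has the form $\frac t2\sum_{a,a'} p_ap_{a'}(a-a')(a-a')^T$ with $p_a\ge0$. Since $\mathcal C(A)$ is closed and convex,

$$I-\nabla^2(u*\varphi)(x)\in\mathcal C(A)\tag{6}$$

for every $x$ and every smooth, compactly supported probability density $\varphi$.

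In the smooth theory one uses the second-order optimality condition at points of the barycenter, as in [6]. Here $u$ need not be twice differentiable on $Z$. We instead use a kernel which is long in the directions of a disc and short across it.

**Lemma 3.** *Suppose $k=\kappa(A)+1\le d$. There is $\gamma=\gamma(A)\in(0,1)$ such that, for every population, every $k$-disc of radius $r$ contains a point at distance more than $\gamma r$ from $Z$.*

*Proof.* Otherwise, for each $n\ge4$ there are a population and a $k$-disc of some radius $r$ lying within distance $r/(2n)$ of $Z$. The inequality in (4) and property (6) are preserved by the rescaling $u\mapsto\rho^{-2}u(z+\rho\,\cdot)$. So we may assume that the disc is $\{x\in E:|x|\le2n\}$ for a $k$-dimensional subspace $E$. By (4),

$$0\le u(y)\le\tfrac12(1+|y_\perp|)^2\qquad\text{whenever }|y_E|\le2n.$$

Fix smooth radial probability densities $\varphi_1,\varphi_2$ supported in the unit balls of dimensions $k$ and $d-k$, omitting $\varphi_2$ if $k=d$. Put

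$$\varphi(y)=n^{-k}\varphi_1(y_E/n)\,\varphi_2(y_\perp),\qquad w=u*\varphi.$$

Then $w\ge0$ and $w(0)\le2$. A minimizer $x$ of $w+|\cdot|^2/(2n)$ therefore satisfies $|x|\le2\sqrt n\le n$ and $\nabla^2w(x)\succeq-I/n$.

On $x-\operatorname{supp}\varphi$ we have $u\le8n$. For unit vectors $e\in E$ it follows that

$$|\partial_e^2w(x)|\le8n\,\|\partial_e^2\varphi\|_1=O(1/n).$$

By (6), the matrix $H_n=I-\nabla^2w(x)$ lies in $\mathcal C(A)$. It satisfies $0\preceq H_n\preceq(1+1/n)I$, and its $k$ largest eigenvalues are at least $1-O(1/n)$. A limit point of $(H_n)$ contradicts the definition of $\kappa(A)$. ∎

### 3.2 Two-Point Measures and Rectifiable Barycenters

Given vectors $v_1,\dots,v_m$, write $\pi_jx=\langle v_j,x\rangle$. Call a compact set $K$ *admissible* for these vectors if there are convex functions $f_j:\mathbb R\to\mathbb R$ with

$$\sum_jf_j(\pi_jx)\le\tfrac12|x|^2\quad\text{on }\mathbb R^d,\qquad\text{with equality on }K.\tag{7}$$

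Choose subgradients $y_j(t)\in\partial f_j(t)$ for $t\in\pi_jK$, and put $V=\sum_j(\max y_j-\min y_j)$.

**Lemma 4.** *Let $K$ be admissible for nonzero vectors $v_j\in A-A$. Let $\rho>0$ satisfy $\rho V\le1$.*

*i) For some $z$, every probability measure $\mu$ on $z+\rho K$ is a barycenter of a population on $A$ which depends only on the projections $\pi_j(\mu)$.*

*ii) If $K$ is finite, this population consists of Dirac measures and at most $\sum_j(|\pi_jK|-1)$ two-point measures.*

*iii) If $K$ is finite and all $y_j(t)$ lie in $D^{-1}\mathbb Z$, then $\beta_A(N)\ge|K|$ for all $N\ge DV$.*

*Proof.* Replace $f_j$ by the supremum of its chosen supporting lines. This preserves (7), and now

$$f_j(t)=\text{an affine function}+\int(t-\theta)_+\,dm_j(\theta),$$

where the $m_j$ are compactly supported nonnegative measures whose masses sum to $V$.

Write $v_j=a_j-a_j'$ and fix $a_0\in A$. Define a random function $\chi$ as follows. With probability $\rho\,dm_j(\theta)$, take

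$$\chi(x)=\max\{\langle a_j',x\rangle,\ \langle a_j,x\rangle-\rho\theta\}.$$

With the remaining probability $1-\rho V$, take $\chi(x)=\langle a_0,x\rangle$. Then for some vector $z$,

$$E\chi(x)=\rho^2\sum_jf_j(\pi_jx/\rho)+\langle z,x\rangle+\text{const}.$$

By (7), the function $\frac12|x|^2-E\chi(x-z)$ is minimal on $z+\rho K$. Lemma 2, applied with $\psi_g=\chi(\cdot-z)$, gives *i)*.

If $K$ is finite, then $m_j$ has at most $|\pi_jK|-1$ atoms, which gives *ii)*. Their masses are differences of values of $y_j$. Under the assumption of *iii)*, the choice $\rho=D/N$ thus makes all probabilities multiples of $1/N$. ∎

*Proof of Theorem 1.* *i)* Choose $H=\sum_jc_jv_jv_j^T\in\mathcal C(A)$ such that $H\preceq I$ and $E=\ker(I-H)$ has dimension $\kappa$. Every compact subset of $E$ is admissible, with $f_j(t)=c_jt^2/2$. Apply Lemma 4 to a disc in $E$.

*ii)* Suppose $Z$ meets a $k$-dimensional $C^1$ submanifold in positive measure, and take a density point of the intersection. As $r\to0$, the tangent disc of radius $r$ at that point lies within distance $o(r)$ of $Z$. This contradicts Lemma 3.

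*iii)* By Lemma 3, every cube of side $r$ contains a ball of radius $\gamma r/4$ disjoint from $Z$. So there is an integer $L=L(A)\ge2$ such that, when any cube is divided into $L^d$ equal subcubes, one of them misses $Z$. Iterating from a cube that contains $\Omega$ gives the covering bound, with $L^{d-\delta}=L^d-1$.

Now take $N$ equally weighted measures and distinct $x,y\in Z$. By (4), $a_{P_i}(x)\ne a_{P_i}(y)$ for some $i$. Applying (5) with $U=\{P_i\}$ gives

$$|x-y|\ge|p|\ge\frac1N\min_{a\ne a'}|a-a'|.$$

The covering bound at a scale of order $1/N$ now gives the bound on $\beta_A(N)$. ∎

*Proof of Corollary 1.* By Theorem 1, only the lower bound on $\beta_A(N)$ remains. Let $A\subset\mathbb Z^d$ and $I=\sum_jc_jv_jv_j^T$. The $c_j\ge0$ can be chosen rational, since a nonempty rational polyhedron contains a rational point. The set $K=\{0,\dots,n\}^d$ is admissible with $y_j(t)=c_jt$. In Lemma 4 *iii)* we then have $V=O(n)$, while $D$ does not depend on $n$. ∎

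### 3.3 Uniqueness and Sparsity

*Proof of Theorem 2.* *i) ⇒ ii).* The matrices of trace one in $\mathcal C(A)$ form a convex set on which the top eigenvalue is simple. This set is simply connected, so there is a continuous choice $e(H)$ of unit top eigenvector.

Call a nonzero $v\in A-A$ *forward* if $e(\hat v\hat v^T)=\hat v$, where $\hat v=v/|v|$. Exactly one of $\pm v$ is forward. Let $v,w$ be forward, and put $H_t=(1-t)\hat v\hat v^T+t\hat w\hat w^T$ for $0\le t\le1$.

The vectors $v,w$ are not orthogonal, since $H_{1/2}$ would then have a double top eigenvalue. If $e(H_t)$ were orthogonal to $v$, the eigenvalue equation would make it parallel to $w$, which is therefore impossible. By continuity, $\langle e(H_t),v\rangle>0$ for all $t$. At $t=1$ this says $\langle w,v\rangle>0$. Ordering $A$ by $\langle\cdot,v_0\rangle$ for one forward vector $v_0$ gives *ii)*.

*ii) ⇒ iii), iv) and the last assertion.* Call $a_j-a_i$ forward when $i<j$, and fix a forward vector $v_0$. For $x,y\in Z$, let $U$ be the set of $P$ for which $a_P(x)-a_P(y)$ is forward. Let $U'$ be the set for which its negative is forward. If both had positive mass, then *ii)* would make the left side of (5) negative. So one of them is null.

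By (4), one of $\pm(x-y)$ is thus a nonnegative combination of forward vectors. Consequently $|x-y|\le C|\langle x-y,v_0\rangle|$, and $Z$ lies on a Lipschitz curve.

Now let $\Lambda=\sum_i\lambda_i\delta_{P_i}$ with all $\lambda_i>0$. The identity in (4) holds for every choice of active sites, so these sites are unique on $Z$. By Lemma 1, the map $a_{P_i}$ transports $\bar P$ to $P_i$. We have just seen that it is nondecreasing when $Z$ is ordered by $\langle\cdot,v_0\rangle$.

Hence $\bar P$ is the law of $\sum_i\lambda_iX_i(t)$, where $t$ is uniform on $(0,1)$ and $X_i$ is the quantile function of $P_i$ for the order on $A$. This proves uniqueness. The sum has at most $\sum_i(S_i-1)$ jumps, which proves (2).

*If i) fails, so do iii) and iv).* Take $v_1,\dots,v_m$ and $E$ as in the proof of Theorem 1 *i)*. Since $\dim E\ge2$, there are nonzero vectors $e_j\in E\cap v_j^\perp$. The set

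$$K=\Big\{\sum_jk_je_j\ \Big|\ k_j\in\{0,\dots,m\}\Big\}$$

is admissible. Each nonempty fiber of $\pi_j$ in $K$ has at least $m+1$ points, so $\sum_j|\pi_jK|<|K|$.

By Lemma 4, the uniform measure on $z+\rho K$ is a barycenter of a finite population, and it violates (2). The same count shows that some nonzero signed measure on $z+\rho K$ has all $m$ projections equal to zero. Adding a small multiple of it gives a second barycenter of the same population. ∎

*Proof of Theorem 4.* After a rigid motion, the box is $\prod_k[0,l_k]$. Choose independently a uniform point $z$ of the box, a uniform vertex $a$, and a uniform number $\theta\in(0,\theta_0)$. Put

$$\psi_g(x)=\max\Big\{\max_{a'\text{ vertex}}\langle a',x-z\rangle,\ \langle a,x-z\rangle+\theta\Big\}=\sum_kl_k(x_k-z_k)_++\Big(\theta-\sum_kV_k\Big)_+.$$

Here $V_k=l_k(\sigma_k(x_k-z_k))_+$, with $\sigma_k=1$ if $a_k=0$ and $\sigma_k=-1$ otherwise.

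The expectation of the first sum is $\frac12|x|^2$ on the box and is strictly smaller outside it. For fixed $x$ the $V_k$ are independent, and for $t\ge0$,

$$\Pr(V_k\le t)=\tfrac12+\tfrac12\Pr\big(|x_k-z_k|\le t/l_k\big)\le\tfrac12+t/l_k^2.$$

Take $\theta_0$ so small that equality holds for all $t\le\theta_0$ and $x\in\operatorname{supp}\mu$. At these $x$, each $\min(V_k,\theta_0)$ is stochastically smallest, so $E(\theta-\sum_kV_k)_+$ attains its global maximum. By Lemma 2, $\mu$ is a barycenter of the law of $P_g$, and any other barycenter $Q$ is supported in the box.

Consider the event $a=0$, and write $V_z(x)=\sum_kl_k(x_k-z_k)_+$. The site $0$ is the only active site where $V_z<\theta$, and it is inactive where $V_z>\theta$. For almost all $(z,\theta)$, Lemma 2 therefore gives

$$Q(V_z<\theta)\le P_g(\{0\})\le Q(V_z\le\theta),$$

and the same holds for $\mu$. Thus for almost every $z$ we have $Q(V_z\le\theta)=\mu(V_z\le\theta)$ for almost every $\theta\in(0,\theta_0)$.

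Letting $\theta\downarrow0$ shows that the distribution functions of $Q$ and $\mu$ agree at almost every $z$ in the box. By right continuity they agree on $\prod_k[0,l_k)$. This set contains a point where both equal one, so $Q=\mu$. ∎

### 3.4 Fractal Barycenters

The plan is to choose vectors $w_j$ for which the matrices $w_jw_j^T$ span only a small space. This keeps $\kappa$ small. We then find a large Cantor set on which *every* rational quadratic form nevertheless agrees, to first order, with a sum of functions of the $\langle w_j,x\rangle$. The use of linear forms with large, structured coefficients was suggested by a counterexample of Manners in additive combinatorics [10, Theorem 1.7].

Put $e=d-1$, and let $\ell_0,\dots,\ell_e$ be the Lagrange basis polynomials for the nodes $0,\dots,e$. For $j=(\alpha,\beta)\in\{0,\dots,2e\}^2$ define

$$w_j(\tau)=e!\,\big(\ell_0(\alpha+\beta\tau),\dots,\ell_e(\alpha+\beta\tau)\big)\in\mathbb Z[\tau]^d.$$

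Let $B$ be the maximum over $j$ of the sum of the absolute values of all coefficients of $w_j(\tau)$. It depends only on $d$. For integers $n,M\ge2$ set

$$q=4BM,\qquad b=2q^{n+e},\qquad w_j=w_j(q),\qquad\pi_jx=\langle w_j,x\rangle.$$

Let $\Xi$ be the set of $\xi\in\mathbb Z[\tau]^d$ of degree less than $n$ with all coefficients in $\{0,\dots,M-1\}$. Define

$$F=\{\xi(q)\mid\xi\in\Xi\},\qquad K=\Big\{\sum_{l\ge0}b^{-l}x_l\ \Big|\ x_l\in F\Big\}.$$

The polynomial $\langle w_j(\tau),\xi(\tau)\rangle$ has degree less than $n+e$ and integer coefficients of absolute value less than $q/4$. This has two consequences.

**(a)** The polynomial is determined by its value $\pi_j\xi(q)$ at $q$.

**(b)** The elements of $\pi_jF$ are integers of absolute value at most $q^{n+e}/3\le(b-1)/4$. So if two sequences $(t_l),(t_l')$ in $\pi_jF$ first differ at index $k$, then $|\sum_l b^{-l}(t_l-t_l')|\ge b^{-k}/2$.

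For $j=(0,0),\dots,(e,0)$, the $\pi_j$ are $e!$ times the coordinate functions. By (b), the self-similar set $K$ is strongly separated. Both $K$ and its uniform self-similar measure therefore have dimension

$$s=\frac{dn\log M}{\log2+(n+e)\log(4BM)}.$$

Fix $n,M$ so large that $s>d-\varepsilon$. Since $K$ is the product of its coordinate projections, we also have

$$\sum_j\operatorname{dist}(\pi_jx,\pi_jK)^2\ge\operatorname{dist}(x,K)^2\qquad(x\in\mathbb R^d).\tag{8}$$

**Lemma 5.** *Let $W$ be a rational symmetric $d\times d$ matrix. There are functions $Y_j^0:\pi_jF\to\mathbb Q$ with $Y_j^0(0)=0$ such that $\sum_jY_j^0(\pi_jx)\,w_j=Wx$ for all $x\in F$.*

*Proof.* We claim that for each integer $\sigma\ne q$, the matrices $w_j(q)w_j(\sigma)^T$ span $\mathbb Q^{d\times d}$. Suppose $(c_{kk'})$ is orthogonal to all of them. Then

$$\sum_{k,k'}c_{kk'}\,\ell_k(\alpha+\beta q)\,\ell_{k'}(\alpha+\beta\sigma)$$

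vanishes on $\{0,\dots,2e\}^2$. It has degree at most $2e$ in $(\alpha,\beta)$, so it vanishes identically. The substitution $(\alpha,\beta)\mapsto(\alpha+\beta q,\alpha+\beta\sigma)$ is invertible, and hence all $c_{kk'}$ are zero. This proves the claim.

For $\sigma=-1,\dots,-n$ we can thus write $W=\sum_jc_{j\sigma}w_j(q)w_j(\sigma)^T$ with rational $c_{j\sigma}$. Interpolation gives rational numbers $\lambda_\sigma$ with $\xi(q)=\sum_\sigma\lambda_\sigma\xi(\sigma)$ for all $\xi\in\Xi$. Define

$$Y_j^0\big(\pi_j\xi(q)\big)=\sum_\sigma\lambda_\sigma c_{j\sigma}\langle w_j(\sigma),\xi(\sigma)\rangle.$$

This is well defined by (a). Multiplying by $w_j$ and summing over $j$ gives $\sum_\sigma\lambda_\sigma W\xi(\sigma)=W\xi(q)$. ∎

By (b), each $t\in\pi_jK$ has a unique expansion $t=\sum_l b^{-l}t_l$ with $t_l\in\pi_jF$. Put

$$Y_j(t)=\sum_lb^{-l}Y_j^0(t_l),\qquad h_j(t)=\frac12\sum_lb^{-2l}Y_j^0(t_l)\,t_l+\sum_{l<l'}b^{-l-l'}Y_j^0(t_l)\,t_{l'}.$$

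Lemma 5 and the symmetry of $W$ give

$$\sum_jY_j(\pi_jx)\,w_j=Wx,\qquad\sum_jh_j(\pi_jx)=\tfrac12\langle Wx,x\rangle\qquad(x\in K).\tag{9}$$

**Lemma 6.** *For all small $\eta>0$, the matrix $G=\sum_jw_jw_j^T+\eta W$ is positive definite, and there are convex functions $f_j$ with*

$$\sum_jf_j(\pi_jx)\le\tfrac12\langle Gx,x\rangle\quad\text{on }\mathbb R^d,\qquad\text{with equality on }K.$$

*Moreover $t+\eta Y_j(t)\in\partial f_j(t)$ for all $t\in\pi_jK$.*

*Proof.* Positive definiteness follows from $\sum_jw_jw_j^T\succeq I$.

Let the expansions of $t,t'\in\pi_jK$ first differ at index $k$. Let $\tilde t,\tilde t'\in\pi_jK$ be obtained by deleting their $k$ common digits. The definitions give

$$Y_j(t')-Y_j(t)=b^{-k}\big[Y_j(\tilde t')-Y_j(\tilde t)\big],$$

$$h_j(t')-h_j(t)-Y_j(t)(t'-t)=b^{-2k}\big[h_j(\tilde t')-h_j(\tilde t)-Y_j(\tilde t)(\tilde t'-\tilde t)\big].$$

The brackets are bounded. By (b), the left sides are therefore at most $L|t-t'|$ and $L|t-t'|^2$ in absolute value, for some constant $L>0$. It follows that the affine functions $J_{j,t}(r)=h_j(t)+Y_j(t)(r-t)$ satisfy

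$$|J_{j,t}(r)-J_{j,t'}(r)|\le4L\big((r-t)^2+(r-t')^2\big)\qquad(r\in\mathbb R).\tag{10}$$

Define

$$f_j(r)=\max_{t\in\pi_jK}\Big(\tfrac12r^2-\tfrac12(r-t)^2+\eta J_{j,t}(r)\Big).$$

This is a maximum of affine functions of $r$, so it is convex. If $\eta\le1/(16L)$, then (10) gives, for every $t'\in\pi_jK$,

$$f_j(r)\le\tfrac12r^2+\eta J_{j,t'}(r)+4\eta L(r-t')^2-\tfrac14\operatorname{dist}(r,\pi_jK)^2.\tag{11}$$

Given $x\in\mathbb R^d$, let $y$ be a nearest point of $K$. By (9),

$$\sum_jJ_{j,\pi_jy}(\pi_jx)=\tfrac12\langle Wx,x\rangle-\tfrac12\langle W(x-y),x-y\rangle.$$

Sum (11) over $j$ with $r=\pi_jx$ and $t'=\pi_jy$, and use (8). This yields

$$\sum_jf_j(\pi_jx)\le\tfrac12\langle Gx,x\rangle+\Big(\frac\eta2\|W\|+4\eta L\sum_j|w_j|^2-\frac14\Big)|x-y|^2.$$

The last coefficient is negative for small $\eta$, which proves the inequality.

For $x\in K$, the choices $t=\pi_jx$ in the maxima already give the sum $\frac12\langle Gx,x\rangle$, by (9). So equality holds, and each of these choices is a maximizer. Its slope $t+\eta Y_j(t)$ is therefore a subgradient. ∎

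It remains to choose $W$ so that no three-dimensional disc can be admissible.

*Proof of Theorem 3.* Identify $x\in\mathbb R^d$ with the polynomial $p(t)=\sum_kx_k\ell_k(t)$ of degree at most $d-1$. Then $\pi_j$ is $e!$ times evaluation at $\alpha+\beta q$. Let $W$ be the matrix of the rational symmetric bilinear form

$$W(p_1,p_2)=-\operatorname{Re}\int_0^1p_1(ir)\,\overline{p_2(ir)}\,dr.$$

Apply Lemma 6 with a small rational $\eta$, and put $v_j=G^{-1/2}w_j$. Then $G^{1/2}K$ is admissible for the $v_j$.

*Step 1: no nonzero matrix $H=\sum_jc_jv_jv_j^T$ with $c_j\ge0$ has a top eigenvalue of multiplicity three or more.* Otherwise, scale that eigenvalue to one. Then

$$T=G^{1/2}(I-H)G^{1/2}=\sum_j(1-c_j)w_jw_j^T+\eta W$$

is positive semidefinite, and its kernel has dimension at least three. The polynomials of degree at most $d-3$ have codimension two, so the kernel contains such a polynomial $p\ne0$.

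Each $w_jw_j^T$ comes from a point evaluation, and so takes the same value on the pairs $(t^2p,p)$ and $(tp,tp)$. Therefore

$$0\ \ge\ T(t^2p,p)-T(tp,tp)=\eta\big(W(t^2p,p)-W(tp,tp)\big)=2\eta\int_0^1r^2|p(ir)|^2\,dr\ >\ 0,$$

a contradiction.

*Step 2: the sites.* Number the vectors $v_1,\dots,v_m$, where $m=(2d-1)^2$. For a large integer $R$ put

$$A=\{0,\ Rv_1,\ R^2v_2,\ \dots,\ R^mv_m\}.$$

As $R\to\infty$, the direction of each difference of two sites tends to that of some $\pm v_j$. Suppose $\kappa(A)\ge3$ for arbitrarily large $R$. Then a limit of the corresponding matrices, normalized to trace one, contradicts Step 1. So we may fix $R$ with $\kappa(A)\le2$.

The set $G^{1/2}K$ is admissible for the differences $R^jv_j$, with the functions $f_j(\cdot/R^j)$. By Lemma 4, a translated and dilated copy of its uniform self-similar measure is a barycenter over $A$. This proves *i)*. Since $s>1$, Theorem 2 excludes $\kappa(A)=1$, and so $\kappa(A)=2$.

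*Step 3: finite barycenters.* The truncation $K_k=\{\sum_{l<k}b^{-l}x_l\mid x_l\in F\}$ is a subset of $K$ with $b^{sk}$ points. Hence $G^{1/2}K_k$ is admissible for the $R^jv_j$, with subgradients $R^{-j}(t+\eta Y_j(t))$ for $t\in\pi_jK_k$.

These numbers are bounded independently of $k$. They lie in $(D_0b^k)^{-1}\mathbb Z$ for a fixed integer $D_0$. By Lemma 4 *iii)*, there is a constant $C_0$ such that $\beta_A(N)\ge b^{sk}$ whenever $N\ge C_0b^k$. Thus $\beta_A(N)\ge cN^s$. The upper bound in *ii)* is Theorem 1 *iii)*. ∎

## 4 Computations

We conclude by evaluating the criteria in two examples.

**Simplices.** Let $a_0,\dots,a_d$ be affinely independent, and let $n_0,\dots,n_d$ be the gradients of their barycentric coordinates. From $\sum_ia_in_i^T=I$ and $\sum_in_i=0$ we obtain

$$I=\sum_{i,j}\langle n_i,n_j\rangle\,a_ia_j^T=-\sum_{i<j}\langle n_i,n_j\rangle\,(a_i-a_j)(a_i-a_j)^T.$$

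These coefficients are the only possible ones, as one sees by applying any such representation to the pair $(n_i,n_j)$. The $n_i$ are inner facet normals. By Corollary 1, the vertices of a simplex admit an absolutely continuous barycenter exactly when no dihedral angle is obtuse. For an obtuse triangle, Theorem 2 shows that every barycenter lies on a Lipschitz curve.

**California.** The example in [3] places monthly demands on nine cities, with longitude and latitude as planar coordinates. Seven of the cities have the following approximate positions.

| City | Longitude | Latitude |
|---|---|---|
| Eureka | −124.2 | 40.8 |
| San Francisco | −122.4 | 37.8 |
| San Jose | −121.9 | 37.3 |
| Fresno | −119.8 | 36.7 |
| Bakersfield | −119.0 | 35.4 |
| Los Angeles | −118.2 | 34.1 |
| South Lake Tahoe | −120.0 | 38.9 |

Along the first six, longitude increases and latitude decreases, so they satisfy Theorem 2 *ii)*. For any finite list of demands in these six cities, the optimal inventory distribution is unique and sparse. It is obtained by averaging quantile functions.

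San Francisco, Fresno and South Lake Tahoe form an acute triangle, with squared side lengths close to $8.0$, $7.0$ and $4.9$. Adding the seventh city therefore raises $\kappa$ to two. There is then a disc on which every inventory distribution, including the uniform one, is optimal for some random demand.
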